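# On the Cost of Removing Prior Noise by Sampling, for Arbitrary Algorithms and Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitness evaluation is often disturbed by prior noise, which changes a solution before it is evaluated. Sampling is known to overcome strong prior noise on some benchmark problems. In this paper, we ask which prior noise can be removed from *all* problems, and at what cost. We allow sampling to evaluate other solutions and to count their values with negative weights.

Suppose that each of $n$ bits is flipped with probability $q<1/2$. With sampling and restarts, any algorithm whose noise-free expected running time on a function is $T$ needs $O((1-2q)^{-2n}T\log(2T))$ noisy evaluations in expectation. It suffices to know an upper bound on $q$, which then replaces $q$ in this formula. For $1/n\le q\le n^{-1/2}$, we prove a matching lower bound for all algorithms on a class of functions with $T\le n+1$. The worst-case overhead is polynomial exactly when $q=O(\log n/n)$.

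We then consider any known, fixed distribution of the number of flips that has an exponential tail. If evaluations may also be replaced by outliers with probability up to $2/5$, the overhead is polynomial when the generating function of this distribution has no zero in the open unit disk, and exponential otherwise. Without outliers, the overhead is polynomial for almost every probability with which such noise occurs. There are exceptions: if exactly one bit is always flipped, the overhead is polynomial for odd $n$ and exponential for even $n$.

## 1 Introduction

Evolutionary algorithms (EAs) are often applied to problems whose fitness cannot be evaluated exactly (Jin and Branke, 2005). Posterior noise disturbs the fitness value. Prior noise disturbs the solution, so that the algorithm receives the fitness of a solution it did not ask about. The usual remedy for both is sampling, which evaluates a solution several times and combines the results.

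Running time analysis under prior noise began with the (1+1)-EA on OneMax (Droste, 2004) and was extended by Gießen and Kötzing (2016) and Sudholt (2021). Qian et al. (2018) proved that averaging reduces the running time from exponential to polynomial on OneMax under one-bit noise with probability $p=1$, and on LeadingOnes with $p=1/2$. These two cases are remarkable because an evaluation may be wrong half of the time, or even always. Later work covered bit-wise noise (Qian et al., 2019), the sample median (Bian et al., 2021), and noise models under which averaging fails (Qian et al., 2021). Robustness can also come from populations (Antipov et al., 2024; Lehre and Qin, 2024) or from omitting reevaluations (Antipov and Doerr, 2025). These results concern particular algorithms, and mostly particular benchmarks.

Two earlier results apply to arbitrary algorithms on integer-valued functions. Akimoto et al. (2015) removed additive Gaussian noise by averaging, with an overhead logarithmic in the running time. Doerr and Sutton (2019) showed that the median of logarithmically many samples suffices if the noisy value is too large, and likewise too small, with probability at most $1/2-\epsilon$. For arbitrary functions, this covers one-bit noise only for $p<1/2$, and bit-wise noise only for $q$ below about $(\ln 2)/n$. It excludes the standard rate $q=1/n$. This leaves a basic question: is the success of sampling under strong prior noise a property of the benchmarks, or is it possible on every problem?

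In this paper, we first answer this question for bit-wise noise. At $q=1/n$, any rule that only reevaluates $x$ needs $\Omega(n^{2n-4})$ samples in the worst case to determine $f(x)$ (Theorem 1). A signed vote among mutants of $x$ needs only a constant number (Theorem 2). For every $q<1/2$, it lets any algorithm run on any function with overhead $O((1-2q)^{-2n})$, times the logarithm of its running time. The rate $q$ need not be known: an upper bound can take its place, and having no information at all costs a small further factor (Theorem 3, Corollary 1). The cost is optimal up to a constant factor for $1/n\le q\le n^{-1/2}$ (Theorem 4). For $q\le n^{-4/5}$, order $(1-2q)^{-2n}$ evaluations are needed even on functions that the noise-free (1+1)-EA solves in $O(n\log n)$ steps with high probability (Theorem 5).

We then turn to general known prior noise, combined with outliers. For every noise matrix on a finite search space, we find the worst-case sample size up to a constant factor (Theorem 6). For fixed flip distributions with an exponential tail, the zeros of the generating function decide whether the overhead is constant, at most polynomial, or exponential (Theorem 7). One consequence is that noise occurring in 90% of the evaluations can be exponentially harder to remove than the same noise occurring in all of them.

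Finally, we show that without outliers the exponential case is exceptional. For each such flip distribution, almost every noise probability permits polynomial overhead (Theorem 8). For one-bit noise with constant $p>1/2$, the overhead is polynomial exactly when $n/(2p)$ is at least inverse-polynomially far from the integers (Theorem 9).

Inverting a known noise operator with signed weights is an established idea. It appears in learning with attribute noise (Bshouty et al., 2003), in population recovery (Dvir et al., 2012; Moitra and Saks, 2013; Polyanskiy et al., 2017), and in probabilistic error cancellation for quantum circuits (Temme et al., 2017). Theorem 2 is a direct use of it. The work on population recovery also uses duality and complex analysis, as Section 4 does. Logarithmic overheads are known to be necessary for noisy decision trees (Feige et al., 1994; Gu et al., 2025). To our knowledge, the optimal cost for an unknown rate, the lower bounds for optimization, and the classifications in Theorems 7–9 are new.

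Section 2 gives the preliminaries. Section 3 treats bit-wise noise. Sections 4 and 5 treat general prior noise with and without outliers, and Section 6 concludes.

## 2 Preliminaries

This section presents the noise models, the algorithms, the sampling strategies and the tools for the analysis.

### 2.1 Noise Models

Let $f:\mathcal X\to\mathbb R$ be a function to be maximized on a finite set $\mathcal X$. Unless stated otherwise, $\mathcal X=\{0,1\}^n$.

**Definition 1 (Prior Noise).** Let $K$ be a stochastic matrix on $\mathcal X$. When a solution $x$ is *submitted*, a hidden *perturbed* solution $y$ is drawn afresh from $K(x,\cdot)$, and $f(y)$ is returned.

Let $P$ be the matrix that flips one uniformly chosen bit. For $S\subseteq\{1,\dots,n\}$, the function $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ satisfies $P\chi_S=(1-2|S|/n)\chi_S$. These functions form an orthogonal basis.

**Definition 2 (Flip Noise).** Let $G(z)=\sum_r\mu_rz^r$ be a probability generating function. Flip noise draws $r$ with probability $\mu_r$ and flips a uniformly chosen bit $r$ times in succession. That is, $K=G(P)$.

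*One-bit noise* with probability $p$ has $G(z)=1-p+pz$. *Bit-wise noise* flips each bit independently with probability $q<1/2$. It has $G(z)=e^{t(z-1)}$, where
$$e^{2t}=(1-2q)^{-n},\tag{1}$$
because each bit then receives an independent Poisson number of flips with mean $t/n$. If bit-wise noise occurs only with probability $p$, as in Qian et al. (2019), then $G(z)=1-p+pe^{t(z-1)}$.

Some results allow an additional posterior noise. It is present only where this is stated.

**Definition 3 (Outliers).** Each solution $y$ has an unknown discrete distribution of values that gives probability at least $3/5$ to $f(y)$. When $y$ is the perturbed solution, a fresh draw from this distribution is returned.

We write $g_v(y)$ for the probability that the perturbed solution $y$ yields the value $v$. Without outliers, $g_v$ is the indicator of $f(y)=v$. Submitting $x$ returns $v$ with probability $(Kg_v)(x)$.

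Row vectors carry the $\ell_1$ norm, and functions carry the maximum norm. The norm of a matrix is its largest absolute row sum. The unit row vector at $x$ is $e_x$.

### 2.2 Algorithms and Running Time

An algorithm is any randomized procedure that submits solutions based on the values received so far. Its running time is the number of evaluations until an optimal solution of $f$ is first submitted. An example is the (1+1)-EA. It starts from a uniformly random solution, creates an offspring by flipping each bit with probability $1/n$, and accepts the offspring if its fitness is not smaller.

**Definition 4 (Overhead).** A noise model has *overhead* $O(k)$ if every algorithm $\mathcal A$ can be turned into an algorithm $\mathcal A'$ with the following property. On every function on which $\mathcal A$ has noise-free expected running time $T$, the noisy expected running time of $\mathcal A'$ is $O(kT\log(2T))$.

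The noise matrix is known unless stated otherwise. Our lower bounds also allow the algorithm to know the class of functions. We call a class *easy* if one algorithm solves all its members with at most $n+1$ noise-free evaluations. The overhead is *exponential* if every algorithm needs $2^{\Omega(n)}$ expected noisy evaluations on some member of an easy class.

### 2.3 Sampling

A *sampling strategy* receives $x$, makes noisy evaluations of solutions of its choice, and outputs a value. It has error $\delta$ if the output is $f(x)$ with probability at least $1-\delta$, for all $f$ and $x$. We always take $\delta\le1/2$. A strategy is *plain* if it submits only $x$. The mean, the median and the majority vote are plain strategies.

**Definition 5 (Signed Sampling).** Let $a$ be a nonzero real row vector indexed by $\mathcal X$, and let $L=\|a\|$. Draw $x_1,\dots,x_k$ independently from the distribution $|a|/L$ and submit each once, obtaining $v_1,\dots,v_k$. For every value $v$, set
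$$\hat h(v)=\frac Lk\sum_{i:\,v_i=v}\operatorname{sign}a(x_i).$$

### 2.4 Analysis Tools

The first lemma estimates the weights of all values at once, however many values $f$ takes.

**Lemma 1.** If $k\ge4L^2\varepsilon^{-2}\ln(2/\delta)$, then with probability at least $1-\delta$ we have $|\hat h(v)-aKg_v|\le\varepsilon$ for all $v$.

*Proof.* The vector $\hat h$ is the average of $k$ independent vectors of Euclidean length $L$, and $\mathrm E\,\hat h(v)=aKg_v$. Thus $Z=\|\hat h-\mathrm E\,\hat h\|_2$ has expectation at most $L/\sqrt k$. Changing one sample changes $Z$ by at most $2L/k$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$Z\le L\big(1+\sqrt{2\ln(1/\delta)}\big)/\sqrt k\le2L\sqrt{\ln(2/\delta)/k}\le\varepsilon.\qquad\square$$

The second lemma passes from sampling to optimization without requiring knowledge of $T$.

**Lemma 2.** Let $k\ge1$. If for every $\delta$ there is a strategy with error $\delta$ and $O(k\log(1/\delta))$ evaluations, then the overhead is $O(k)$.

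*Proof.* In round $j=1,2,\dots$, run $\mathcal A$ afresh for at most $2^j$ evaluations. When it asks for $f(x)$, submit $x$ once, and give it the output of the strategy with $\delta=2^{-j-3}$. All answers of a round are correct with probability at least $7/8$. By Markov's inequality, a round with $2^j\ge8T$ therefore fails with probability at most $1/4$. Round $j$ costs $O(kj2^j)$, so the expected total cost is $O(kT\log(2T))$. $\square$

For lower bounds, we use standard facts about the Kullback–Leibler divergence: the chain rule and the inequalities of Pinsker and of Bretagnolle and Huber (see Lattimore and Szepesvári, 2020).

**Lemma 3.** An algorithm makes at most $B$ adaptive queries in one of two environments. Suppose that, for each query, the divergence of the first answer distribution from the second is at most $D$. Then:

1. The two probabilities of any event determined by the run differ by at most $\sqrt{BD/2}$.
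2. The two error probabilities of any test between the environments sum to at least $e^{-BD}/2$.

For Bernoulli answers with means $\alpha$ and $\beta$, the divergence is at most $(\alpha-\beta)^2/(\beta(1-\beta))$.

## 3 Robustness to Bit-wise Noise

We first show where plain sampling stops working. We then analyze signed sampling and prove that its cost is optimal.

### 3.1 Plain Sampling

A majority vote finds $f(x)$ when the probability $(1-q)^n$ of no flip exceeds $1/2$. Beyond this point, no way of combining the samples is efficient on all functions.

**Theorem 1.** Under bit-wise noise with $n\ge5$ and $(1-q)^n\le1/2$, every plain strategy with error $1/3$ needs $\Omega(q^{-2(n-2)})$ evaluations in the worst case.

*Proof.* Fix $x$ and let $\nu=K(x,\cdot)$. Go through all solutions in order of nondecreasing distance from $x$. Add a solution to a set $S$ whenever this keeps $\nu(S)\le1/2$. Then $x\in S$.

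Let $y$ be the last solution skipped, at distance $j\ge1$. All later solutions were added, so their total mass is less than $\nu(y)$. We have $q\ge1/(2n)$, since $1-qn\le(1-q)^n\le1/2$. If $j\le n-3$, the solutions at distance $j+1$ alone would have mass
$$\binom n{j+1}\frac q{1-q}\,\nu(y)\ge\frac{n-1}4\,\nu(y)\ge\nu(y),$$
a contradiction. Hence $j\ge n-2$, and $d=1/2-\nu(S)$ satisfies $0\le d<\nu(y)\le q^{n-2}\le1/8$.

The indicator functions of $S$ and of its complement differ at $x$. Their noisy values at $x$ are Bernoulli variables with means $1/2-d$ and $1/2+d$, whose divergence is at most $18d^2$. Lemma 3(1) gives the claim. $\square$

### 3.2 Signed Sampling

For an invertible noise matrix, let $\kappa=\|K^{-1}\|$.

**Theorem 2.** For any known invertible $K$ on any finite search space, with or without outliers, there is a strategy with error $\delta$ and $O(\kappa^2\log(1/\delta))$ evaluations. For bit-wise noise, $\kappa=(1-2q)^{-n}$.

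*Proof.* Apply Lemma 1 with $a=e_xK^{-1}$ and $\varepsilon=1/20$. Then $aKg_v=g_v(x)$, which is at least $3/5$ for $v=f(x)$ and at most $2/5$ otherwise. So $f(x)$ maximizes $\hat h$. For bit-wise noise, $K^{-1}$ is the $n$-th tensor power of
$$\frac1{1-2q}\begin{pmatrix}1-q&-q\\-q&1-q\end{pmatrix},$$
whose absolute row sums are $1/(1-2q)$. $\square$

For bit-wise noise the strategy is simple. Mutate $x$ with rate $q$ and evaluate the mutant. Give the observed value one vote if the mutation flipped an even number of bits, and take one vote away otherwise. After $k$ repetitions, output the value with the most votes.

This rule needs $q$. We now show that an upper bound is enough. The idea is to undo more and more noise until only one value remains. The result holds for any elementary perturbation, for example a random swap in a permutation.

**Theorem 3.** Let $M$ be a known stochastic matrix on a finite search space, and let the noise be $K_t=e^{t(M-I)}$, without outliers. Suppose only that a bound $c\ge t$ is known. Then there is a strategy with error $\delta$ and $O(e^{4c}\log(1/\delta))$ evaluations.

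*Proof.* Define $s_0=0$, $\varepsilon_i=e^{s_i-c}/4$ and $s_{i+1}=s_i+\varepsilon_i$, and use all indices $i$ with $s_i\le c$. In step $i$, apply Lemma 1 with
$$a=e_x\,e^{s_i(I-M)},\qquad\varepsilon=\varepsilon_i,\qquad\delta_i=2\delta\varepsilon_i^2 .$$
Here $\|a\|\le e^{2s_i}$. Stop at the first step in which some $v$ has $\hat h(v)\ge1-2\varepsilon_i$, and output that $v$.

For $0<\alpha\le1$, comparison with an integral gives
$$\sum_i\varepsilon_i(4\varepsilon_i)^\alpha\le\int_{-\infty}^{c+1/4}e^{\alpha(s-c)}\,ds=\frac{e^{\alpha/4}}\alpha.\tag{2}$$
Taking $\alpha=1$ shows that $\sum_i\delta_i\le\delta$. We may therefore assume that all estimates are accurate.

For $s_i\le t$, the estimated quantities are $h_i(v)=(K_{t-s_i}g_v)(x)$. They form a probability distribution over the values, and
$$h_i(f(x))\ge e^{-(t-s_i)}\ge4\varepsilon_i .$$
A wrong value thus has $\hat h(v)\le1-3\varepsilon_i$ and is not output in such a step. For the last $i$ with $s_i\le t$, we have $t-s_i<\varepsilon_i$. Then $h_i(f(x))\ge1-\varepsilon_i$, and $f(x)$ passes the test. Hence the output is correct.

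Since $e^{4s_i}=e^{4c}(4\varepsilon_i)^4$, step $i$ costs
$$O\big(e^{4s_i}\varepsilon_i^{-2}\ln(2/\delta_i)\big)=O\big(e^{4c}\varepsilon_i^2\ln(1/(\delta\varepsilon_i^2))\big)=O\big(e^{4c}\varepsilon_i^{3/2}\ln(1/\delta)\big).$$
Eq. (2) with $\alpha=1/2$ bounds the sum of these costs as claimed. $\square$

**Corollary 1.** Bit-wise noise has overhead $O((1-2\bar q)^{-2n})$ if a bound $q\le\bar q<1/2$ is known. If nothing is known about $q<1/2$, it has overhead $O((1+t)^2(1-2q)^{-2n})$, with $t$ as in Eq. (1).

*Proof.* The first claim follows from Eq. (1), Theorem 3 and Lemma 2. For the second, run the resulting algorithms for $c=1,2,\dots$ in parallel. Schedule the $i$-th evaluation of algorithm $c$ at time $c^2i$. At most $2\tau$ evaluations are scheduled up to any time $\tau$, and the algorithm with $c=\lfloor t\rfloor+1$ has a valid bound. $\square$

Thus, for an unknown $q=O(1/n)$, every noise-free bound $T$ on the expected running time yields the noisy bound $O(T\log(2T))$.

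### 3.3 Optimality of Signed Sampling

An optimizer need not determine any fitness value, so it might conceivably avoid this cost. The next theorem shows that it cannot avoid either the factor $(1-2q)^{-2n}$ or the logarithm.

**Theorem 4.** There is an easy class on which, under bit-wise noise with $1/n\le q\le n^{-1/2}$, every algorithm has worst-case expected running time $\Omega((1-2q)^{-2n}n\log n)$.

*Proof.* Let $\ell=\lfloor\log_2n\rfloor$ and $m=2^\ell$. Write a solution as $(u,w)$, where $u\in\{0,1\}^\ell$ is an address. For $b\in\{0,1\}^m$, indexed by the addresses, define
$$h_b(u,w)=(b_u+|w|)\bmod2,$$
where $|w|$ is the number of 1-bits of $w$. Let $f_b$ equal $h_b$, except that $f_b(b0^{n-m})=2$. Without noise, the $m$ solutions $(u,0^{n-\ell})$ contain the optimum or reveal $b$. So the class is easy.

Choose $b$ uniformly. Consider the experiment in which $h_b$ is evaluated instead of $f_b$, and the perturbed address $u'$ is also revealed. It agrees with the real run until a submitted or perturbed solution is optimal. Each evaluation amounts to observing $b_{u'}$, correctly with probability $(1+\gamma)/2$, where $\gamma=(1-2q)^{n-\ell}\le1/2$ for large $n$. Let $Q_0$ and $Q_1$ be the distributions of this observation for $b_{u'}=0$ and $b_{u'}=1$. Their divergence in either direction is at most $D=6\gamma^2$.

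Given the history, the bits $b_u$ are independent. Let $\pi_u$ be the posterior probability of $b_u=1$. Suppose an observation changes one posterior from $\pi$ to $\pi'$, and let $Q=\pi Q_1+(1-\pi)Q_0$. By Bayes' rule and the convexity of the divergence,
$$\mathrm E\ln\frac{\pi'(1-\pi')}{\pi(1-\pi)}=-\mathrm{KL}(Q\|Q_1)-\mathrm{KL}(Q\|Q_0)\ge-D.\tag{3}$$

Let $\eta=m^{-1/3}/4$, and define the potential
$$V(\pi)=1-\eta\ln\big(1+\pi(1-\pi)/\eta\big).$$
Then $V(\pi)\ge1-\pi(1-\pi)\ge\max\{\pi,1-\pi,3/4\}$. The map $s\mapsto\ln(1+e^s/\eta)$ is convex, increasing and 1-Lipschitz. Jensen's inequality and Eq. (3) therefore give
$$\mathrm E\,V(\pi')\le V(\pi)+\eta D\le(1+2\eta D)V(\pi).$$
Initially, $V(1/2)\le\exp(-\eta(\ln m)/3)$. At any time up to $B=\lfloor m\ln m/(12D)\rfloor$, we thus have
$$\mathrm E\prod_uV(\pi_u)\le\exp\Big(2\eta DB-\frac{\eta m\ln m}3\Big)\le\exp\Big(-\frac{m^{2/3}\ln m}{24}\Big).$$

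The product bounds the posterior probability of every single string $b$. Given the history, the next submitted and perturbed solutions are independent of $b$. So one of them is optimal within the first $B$ steps with probability at most $2B\exp(-m^{2/3}(\ln m)/24)$. This is $o(1)$, because $\ln B=O(\sqrt n)$. Finally, $q\ell=o(1)$ implies $B=\Theta((1-2q)^{-2n}n\log n)$. $\square$

**Corollary 2.** Bit-wise noise has polynomial overhead if and only if $q=O(\log n/n)$.

*Proof.* Corollary 1 gives sufficiency. Theorem 4 gives necessity for $q\le n^{-1/2}$. An algorithm for a larger rate can be simulated under the rate $n^{-1/2}$ by adding the missing noise to each query and also submitting the original solution. This doubles the cost, so larger rates need $e^{\Omega(\sqrt n)}$ evaluations. $\square$

The class in Theorem 4 is not easy for a hill climber. We next show that the dependence on $q$ cannot be improved even on functions that are.

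**Theorem 5.** There is a class of functions with the following two properties.

1. Without noise, the (1+1)-EA solves each member in $O(n\log n)$ steps with probability $1-o(1)$.
2. Under bit-wise noise with $q\le n^{-4/5}$, every algorithm has worst-case expected running time $\Omega((1-2q)^{-2n})$.

*Proof.* Let $m=\lceil n^{1/4}\rceil$. Split a solution into $m$ pairs of bits and a remainder $w$. Given $b\in\{01,10\}^m$, call pair $j$ *right* if it equals $b_j$, *wrong* if it equals the complement of $b_j$, and *open* otherwise. Let $R$ and $W$ count the right and wrong pairs. Define $h_b=R+W$, plus a bonus of 2 if $W+|w|$ is even. Let $f_b=m+3$ if $R-W\ge m/20$, and $f_b=h_b$ otherwise.

(1) It suffices to show that the (1+1)-EA on $h_b$ reaches $R-W\ge m/20$ within $N=\lceil n\ln n\rceil$ steps with probability $1-o(1)$. Ignore every step that flips two or more bits in the pairs, and every step that flips one such bit before the bonus is earned. The bonus is then earned after $O(1)$ expected steps. So some step among the first $N$ is ignored with probability $O(Nm^2/n^2+m/n)=o(1)$.

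In the modified process, the bonus is never lost, and right or wrong pairs never change. A flip that makes an open pair right is accepted exactly when an even number of bits of $w$ is flipped. This has probability
$$\alpha=\big(1+(1-2/n)^{n-2m}\big)/2 .$$
The equally likely flip that makes the pair wrong is accepted with probability $1-\alpha$. Once the bonus is earned, each open pair is therefore closed with probability $(1-o(1))/n$ per step, and the pairs become right independently with probability $\alpha$.

With probability $1-o(1)$, all pairs are closed within $N$ steps. The final value of $R-W$ is a sum of $m$ independent signs, each with mean $\alpha-1/2\to e^{-2}/2>1/20$. Hoeffding's inequality proves the claim.

(2) Choose $b$ uniformly. As in Theorem 4, we may evaluate $h_b$ instead of $f_b$ and reveal the perturbed pairs. The only further information in an answer is the bonus. It is a Bernoulli variable with mean $(1\pm\gamma)/2$, where $\gamma=(1-2q)^{n-2m}$.

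Replace the bonus by a fair coin. By Lemma 3(1), this changes the probability of any event in the first $B=\lfloor\gamma^{-2}/8\rfloor$ steps by at most $1/4$. The run is now independent of $b$. By Hoeffding's inequality, each submitted or perturbed solution is optimal with probability at most $e^{-m/800}$. Since $\ln(B+1)=O(n^{1/5})$, the real running time exceeds $B$ with probability at least $3/4-o(1)$. Finally, $qm=o(1)$ gives $B+1=\Omega((1-2q)^{-2n})$. $\square$

## 4 Robustness to General Prior Noise with Outliers

In this section, we characterize the noise that can be removed when outliers are allowed. Both lower bounds hide a signal in the outlier probabilities in the same way. For $|s|\le1/2$ and $b\in\{0,1\}$, let
$$\pi_b(s)=\begin{cases}1/4+(b-1/2)s&\text{if }|s|\le1/5,\\1/2+(b-1/2)s&\text{otherwise.}\end{cases}\tag{4}$$
Then $\pi_1(s)-\pi_0(s)=s$ and $\pi_b(s)\in[3/20,2/5]\cup[3/5,3/4]$. A Bernoulli answer with mean $\pi_b(s)$ thus satisfies Definition 3, with the more likely value as the true fitness. For $s=1/2$, that value is $b$.

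### 4.1 The Optimal Sample Size

**Theorem 6.** Let $K$ be any known noise matrix on a finite search space. Allow outliers, and let $\delta\le1/8$. If $K$ is invertible, the smallest worst-case number of evaluations of a strategy with error $\delta$ is $\Theta(\kappa^2\log(1/\delta))$. If $K$ is singular, no such strategy exists.

*Proof.* Theorem 2 gives the upper bound. For the lower bound, choose $x$ such that row $x$ of $K^{-1}$ has norm $\kappa$. Let $\sigma$ be the column vector of the signs of this row, and set $u=K^{-1}\sigma/(2\kappa)$. Then
$$u(x)=\|u\|=1/2,\qquad\|Ku\|\le1/(2\kappa).$$
In environment $b\in\{0,1\}$, let each perturbed solution $y$ yield a Bernoulli value with mean $\pi_b(u(y))$. The true fitness of $x$ is $b$.

For every query, the two answer means lie in $[3/20,3/4]$ and differ by at most $1/(2\kappa)$. Their divergence is at most $2/\kappa^2$. By Lemma 3(2), at least $(\kappa^2/2)\ln(1/(4\delta))$ evaluations are needed.

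If $K$ is singular, take $u$ in its kernel, scaled so that $u(x)=\|u\|=1/2$ for some $x$. The two environments then give identically distributed answers. $\square$

### 4.2 The Zeros of the Generating Function

We now classify flip noise by its overhead for optimization. The assumption on the radius of convergence says that the number of flips has an exponential tail.

**Theorem 7.** Let $G$ be a known probability generating function, independent of $n$, with radius of convergence greater than 1. Consider the noise $G(P)$ with outliers.

1. If $G$ has no zero with $|z|\le1$, the overhead is $O(1)$.
2. If $G$ has no zero with $|z|<1$, the overhead is polynomial in $n$.
3. If $G$ has a zero with $|z|<1$, the overhead is exponential in $n$.

*Proof.* (1) The Taylor coefficients of $1/G$ are absolutely summable, and $\|P\|=1$. So $\kappa=\|(1/G)(P)\|$ is bounded independently of $n$. Apply Theorem 2 and Lemma 2.

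(2) Write $G(z)=U(z)\prod_{i=1}^d(z-\zeta_i)$, where $|\zeta_i|=1$ and $U$ has no zero with $|z|\le1$. Since $G(1)=1$, no $\zeta_i$ equals 1. Let $\chi=\chi_{\{1,\dots,n\}}$.

If a row vector $\nu$ is orthogonal to $\chi$ and to the constants, the eigenvalues of $P$ give
$$\|\nu P^r\|\le\min\{1,2^{n/2}(1-2/n)^r\}\,\|\nu\|.$$
Thus $\nu'=-\sum_{r\ge0}\zeta_i^{-r-1}\nu P^r$ satisfies $\nu'(P-\zeta_iI)=\nu$ and $\|\nu'\|=O(n^2)\|\nu\|$. On constant vectors, $P-\zeta_iI$ is multiplication by $1-\zeta_i\ne0$. Hence $P-\zeta_iI$ has an inverse of norm $O(n^2)$ on the invariant subspace orthogonal to $\chi$.

The vector $e_x-\chi(x)e_{0^n}$ lies in this subspace. Inverting all factors of $G$ and taking the real part gives a vector $a$ with
$$aK=e_x-\chi(x)e_{0^n},\qquad\|a\|=O(n^{2d}).$$
By Lemma 1, $O(n^{4d}\log(1/\delta))$ evaluations estimate all differences $g_v(x)-\chi(x)g_v(0^n)$ within $1/40$. This determines $f(x)$ if all $g_v(0^n)$ are also known within $1/40$.

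We guess these numbers. At most 40 values have $g_v(0^n)\ge1/40$. Each of them is returned by an evaluation of $0^n$ with probability at least $G(0)/40>0$. Evaluate $0^n$ forty times. Assign to each observed value a uniformly random multiple of $1/40$ in $[0,1]$, and assign 0 to all other values. The guess is accurate with probability $\Omega(1)$.

Repeat each round in the proof of Lemma 2 a sufficiently large constant number of times, with a fresh guess each time. A round with $2^j\ge8T$ again fails with probability at most $1/4$. The overhead is therefore $O(n^{4d})$.

(3) Let $G(\zeta)=0$ with $|\zeta|<1$. We first construct a function, supported on a small ball, that the noise almost annihilates. Put
$$\varepsilon=\frac{1-|\zeta|}8,\qquad\ell=\lfloor\varepsilon n\rfloor,\qquad\tau=\frac{|\zeta|+\varepsilon}{1-\varepsilon}<1.$$
Define $\varphi_0=1$, $\varphi_1=\zeta$, and
$$(1-j/n)\varphi_{j+1}=\zeta\varphi_j-(j/n)\varphi_{j-1}\qquad(1\le j\le\ell).$$
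Then $|\varphi_{j+1}|\le\tau\max\{|\varphi_j|,|\varphi_{j-1}|\}$, so $|\varphi_j|\le\tau^{j/2}$ by induction.

Let $w(y)=\varphi_{|y|}$ for $|y|\le\ell$, and $w(y)=0$ otherwise. By the recurrence, $(P-\zeta I)w$ vanishes except at $|y|\in\{\ell,\ell+1\}$, where its modulus is at most $\tau^{\ell/2}$. Moreover,
$$K=G(P)-G(\zeta)I=\sum_r\mu_r\sum_{j<r}\zeta^{r-1-j}P^j\,(P-\zeta I).$$
Hence $u=\operatorname{Re}(w)/2$ satisfies
$$u(0^n)=\|u\|=1/2,\qquad\|Ku\|\le G'(1)\tau^{\ell/2}=2^{-\Omega(n)}.$$

Choose centers $c_1,\dots,c_n$ at pairwise distance greater than $n/4\ge2\ell$. For large $n$, random centers have this property with high probability. For $b\in\{0,1\}^n$, define an instance as follows. A solution $y$ within distance $\ell$ of $c_i$ yields a Bernoulli value with mean $\pi_{b_i}(u(y\oplus c_i))$. A solution outside these balls yields 0. Finally, *plant* the optimum by letting the solution $b$ always yield 2. Without noise, the centers contain the optimum or reveal $b$, so the class is easy.

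Compare this instance with the reference instance that has $b=0^n$ and no planted optimum. At any query $x$, their answer distributions differ in total variation by at most $n\|Ku\|+K(x,b)$. Choose $b$ uniformly and couple the two runs. The reference run is independent of $b$, and the average of $K(x,b)$ over $b$ is $2^{-n}$. So the real run submits $b$ within $B$ steps with probability at most $B(n\|Ku\|+2\cdot2^{-n})$. Its expected running time is therefore $2^{\Omega(n)}$. $\square$

For one-bit noise with $p>0$, the only zero is $-(1-p)/p$. With outliers, the overhead is thus constant for fixed $p<1/2$, at most polynomial for $p=1/2$, and exponential for fixed $p>1/2$.

Next consider bit-wise noise with a fixed $t>0$ that occurs with probability $p$. If $p\le1/2$ or $p=1$, there is no zero in the closed unit disk. For $1/2<p<1$, put $\lambda=\ln(p/(1-p))$. The zeros nearest to the origin are $1-(\lambda\pm\pi\mathrm i)/t$. With outliers, the overhead is therefore exponential exactly when
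$$t>\frac{\lambda^2+\pi^2}{2\lambda}.$$
For $t=4$, that is $q\approx4/n$, the overhead is constant at $p=1$ but exponential at $p=0.9$. Making the noise less frequent can thus make it exponentially harder to remove.

## 5 Robustness to General Prior Noise without Outliers

Without outliers, $n^iP^ig_v(x)$ is an integer, since it counts the walks of length $i$ from $x$ that end at a solution of fitness $v$. In this section, we show that this integrality usually overcomes zeros inside the disk. The strategies need precise knowledge of the noise probability.

### 5.1 Almost Every Noise Probability

**Theorem 8.** Let $H$ be a probability generating function, independent of $n$, with radius of convergence greater than 1. For Lebesgue-almost every $p\in(0,1)$, the known noise $K=(1-p)I+pH(P)$ without outliers has polynomial overhead. The polynomial may depend on $H$ and $p$.

*Proof.* We may assume that $H$ is not constant. Put $\beta=(1-p)/p$, so that $K=p(\beta I+H(P))$.

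Fix $\beta_0>0$. Choose $r>1$ below the radius of convergence such that $\beta_0+H$ has no zero on $|z|=r$. By Rouché's theorem, for all $\beta$ in an open interval $J\ni\beta_0$, the function $\beta+H$ has no zero on this circle and the same number $d$ of zeros inside it. Countably many such intervals cover $(0,\infty)$, so it suffices to treat almost every $\beta\in J$. If $d=0$, Theorem 7(1) applies. Assume that $d\ge1$.

Let $Q_\beta$ be the monic polynomial with these $d$ zeros, counted with multiplicity. The function $W_\beta=Q_\beta/(p(\beta+H))$ is analytic on $|z|\le r$. Hence $\|W_\beta(P)\|$ is bounded independently of $n$, and $W_\beta(P)K=Q_\beta(P)$.

For a vector $m=(m_0,\dots,m_{2d-1})$ and a polynomial $F=\sum_{i<2d}F_iz^i$, write $\langle F,m\rangle=\sum_iF_im_i$. Let $m(v)$ have the entries $P^ig_v(x)$. Apply Lemma 1 with $a=e_xP^jW_\beta(P)$ for $j=0,\dots,d-1$. Using $O(\varepsilon^{-2}\log(1/\delta))$ evaluations, we obtain all numbers
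$$\langle z^jQ_\beta,m(v)\rangle\qquad(0\le j<d)$$
within $\varepsilon$, with probability at least $1-\delta$.

Call a vector *admissible* if $m_i\in[0,1]$ and $n^im_i\in\mathbb Z$ for all $i$. Each $m(v)$ is admissible. For each $v$, choose an admissible vector that agrees with the estimates within $\varepsilon$, and take its entry $m_0$ as the value of $g_v(x)$. This can be wrong only if there is a difference $m$ of two admissible vectors with
$$|m_0|=1\quad\text{and}\quad|\langle z^jQ_\beta,m\rangle|\le2\varepsilon\ \text{ for all }0\le j<d.\tag{5}$$
There are at most $N=(3n^{2d})^{2d}$ such differences. We show that each satisfies Eq. (5) for only a tiny set of $\beta$.

Suppose that one $m$ satisfies Eq. (5) for both $\beta,\beta'\in J$. The resultant can be written as
$$\operatorname{Res}(Q_\beta,Q_{\beta'})=UQ_\beta+VQ_{\beta'},$$
where $U$ and $V$ have degree less than $d$. Their coefficients are fixed polynomials in those of $Q_\beta$ and $Q_{\beta'}$, so they are bounded in terms of $d$ and $r$. Pairing this identity with $m$ gives $|\operatorname{Res}|\le C\varepsilon$ for a constant $C$.

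On the other hand, let $\Lambda=\max_{|z|\le r}|H'(z)|$. Any zeros $\zeta$ of $Q_\beta$ and $\zeta'$ of $Q_{\beta'}$ satisfy
$$|\beta-\beta'|=|H(\zeta)-H(\zeta')|\le\Lambda|\zeta-\zeta'|.$$
Since $|\operatorname{Res}|$ is the product of all $d^2$ distances $|\zeta-\zeta'|$, we conclude that $|\beta-\beta'|\le\Lambda(C\varepsilon)^{1/d^2}$.

Choose $\varepsilon=(Nn^2)^{-d^2}$, which is inverse-polynomial in $n$. The set of $\beta\in J$ for which Eq. (5) has a solution is then covered by intervals of total length $O(n^{-2})$. By the Borel–Cantelli lemma, almost every $\beta$ lies in this set for only finitely many $n$. For all other $n$, the strategy determines $f(x)$, and Lemma 2 applies. $\square$

### 5.2 One-bit Noise

For one-bit noise, the exceptional probabilities can be found exactly. Constant $p\le1/2$ is covered by Theorem 7, so we consider $p>1/2$.

**Theorem 9.** Consider one-bit noise without outliers, with a known constant $p\in(1/2,1]$. Let $\theta$ be the distance from $n/(2p)$ to the nearest integer.

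1. If $\theta>0$, the overhead is $O(n^4+n^2/\theta^2)$.
2. There is an easy class on which every algorithm has worst-case expected running time $\Omega(\min\{n^2/\theta^2,2^{cn}\})$, where $c=c(p)>0$ and $1/0=\infty$.

In particular, the overhead is polynomial if and only if $1/\theta$ is polynomially bounded.

*Proof.* (1) Let $A=nP$ be the adjacency matrix of the hypercube, and let $m=(1-p)n/p<n$. Then $(n/p)K=mI+A$. Let $m_0$ be an integer nearest to $m$, and put $\Delta=|m-m_0|$.

Lemma 1 with $a=(n/p)e_x$ estimates the numbers
$$m\,g_v(x)+(Ag_v)(x).$$
The second term is an integer. So if $\Delta>0$, precision $\Delta/3$ determines $g_v(x)\in\{0,1\}$, at a cost of $O(n^2\Delta^{-2}\log(1/\delta))$. This proves the required sample size when $\Delta\ge1/(8n)$. It also does so when $m_0+n$ is even, because $n/(2p)=(m+n)/2$ then gives $\Delta=2\theta$.

In the remaining case, $\Delta<1/(8n)$ and $m_0+n$ is odd. Take $a=\frac n{2p}\,e_x(A-mI)$, which has norm at most $2n^2$. We have $A^2=nI+2A_2$, where $A_2$ is the adjacency matrix for Hamming distance 2. Hence
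$$aKg_v=\tfrac12\big((A^2-m^2I)g_v\big)(x)=\frac{n-m^2}2\,g_v(x)+(A_2g_v)(x).$$
The last term is again an integer. The number $n-m_0^2$ is odd, and $|m^2-m_0^2|/2<1/8$. So $(n-m^2)/2$ has distance at least $3/8$ from the integers. Precision $1/8$ determines $g_v(x)$, at a cost of $O(n^4\log(1/\delta))$. Lemma 2 completes the proof of (1).

(2) Let $j$ be an integer nearest to $n/(2p)$. For each set $S$ of size $j$, let $f_S$ equal $\chi_S$, except that it has value 2 at the indicator string $1_S$. Without noise, the $n$ strings with a single 1-bit contain the optimum or reveal $S$. So the class is easy.

We have $K\chi_S=\lambda\chi_S$ with $|\lambda|=|1-2pj/n|\le2\theta/n$. The noisy runs on $f_S$ and $\chi_S$ agree until a solution within distance 1 of $1_S$ is submitted. Choose $S$ uniformly, and let
$$B=\left\lfloor\min\Big\{\frac1{8\lambda^2},\ \frac1{8(n+1)}\binom nj\Big\}\right\rfloor.$$
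If the answers were fair coins, such a solution would be submitted within $B$ steps with probability at most $1/8$. By Lemma 3(1), this probability is at most $3/8$ for the noisy answers of $\chi_S$. The expected running time is thus at least $5(B+1)/8$. Since $j/n\to1/(2p)\in[1/2,1)$, we have $\binom nj=2^{\Omega(n)}$. $\square$

For $p=1$, the setting of the OneMax analysis of Qian et al. (2018), the submitted solution is never the one evaluated. If $n$ is odd, this noise can nevertheless be removed from every function with overhead $O(n^4)$. If $n$ is even, the overhead is exponential.

## 6 Conclusion

Sampling was known to overcome strong prior noise on particular benchmarks. In this paper, we studied when it can do so for all algorithms and functions. Under bit-wise noise, reevaluating the same solution cannot efficiently determine its fitness once most evaluations are perturbed. Signed sampling of its mutants can, with polynomial overhead exactly up to $q=O(\log n/n)$ and without knowing $q$. Given the rate, its cost is optimal up to a constant factor for $1/n\le q\le n^{-1/2}$.

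For known, fixed flip distributions with an exponential tail, the zeros of the generating function separate polynomial from exponential overhead when outliers are allowed. Without outliers, almost every noise probability permits polynomial overhead, and for one-bit noise we identified all exceptions. These bounds are worst-case statements, and particular functions may tolerate much more noise. It remains open whether polynomial overhead is possible when the bits have different, unknown flip rates with a bounded sum.
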